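# The Entropy of a Sparse Matrix Product over a Finite Field, and the Limiting Costs of Multi-Shot Linearly-Separable Computing for Almost All Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-user linearly-separable computing, $N$ servers send $T$ symbols each, so that $K$ users recover linear combinations of $L$ subfunction outputs. A scheme is a sparse factorization $\mathbf F=\mathbf{DE}$ of the demand matrix over $\mathrm{GF}(q)$. We ask how much of the information in two sparse factors survives their multiplication. For independent random factors with fixed densities over a fixed field, the answer is, to leading order, everything that the rank of the product allows. The proof rests on the entropic polynomial Freiman–Ruzsa theorem.

This determines the limiting costs of scalar linear schemes for almost all demands. Fix $q$ and $T$, let $K$ and $L$ be proportional to $N$, and let $NT$ exceed $\min(K,L)$ by a constant factor. Then the normalized computation cost $\gamma$ and communication cost $\delta$ have the sharp threshold
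$$\frac{H_{q^T}(\gamma)}{K}+\frac{H_q(\delta/T)}{L}=\frac1{NT}.$$
It also follows that almost every binary $n\times n$ matrix is a product of two $n\times n$ matrices with at most $0.111n^2$ ones each. The schemes are not explicit, and worst-case demands are not covered.

**Index Terms.** Distributed computing, linearly separable functions, sparse matrix factorization, entropy, polynomial Freiman–Ruzsa theorem, Reed–Muller codes.

## I. Introduction

Coding lets a distributed system trade repeated computation against traffic between its nodes. For linearly separable functions, this trade was studied with one user in [2]. Khalesi and Elia [1] introduced the multi-user problem and identified it with sparse matrix factorization over a finite field.

*a) The setting in brief.* The demands form a $K\times L$ matrix $\mathbf F$, and a scheme is a factorization $\mathbf F=\mathbf{DE}$. The cost $\gamma$ is the largest fraction of servers that compute any one subfunction. The cost $\delta$ is the average number of symbols that a user receives, divided by $N$. They measure the sparsity of $\mathbf E$ and $\mathbf D$ respectively.

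*b) Summary of what is known.* For one shot and distinct demand columns, [1] places the optimal $\gamma$ between $H_q^{-1}(\log_q L/N)$ and $H_q^{-1}(K/N)$. Covering codes attain the upper value, even with $\delta\to0$. For $T$ shots, [1] proves $\gamma\le TH_q^{-1}(K/NT)$, with no converse. When $L$ is proportional to $N$, the one-shot lower bound tends to zero.

Later work imposes budgets on each server [3], [4]. Namboodiri et al. [4] give a counting converse. They match it as $q\to\infty$ under divisibility conditions, and within a constant factor when $q$ is at least the number of subfunctions. Sparse factorizations also describe linear data structures and depth-two circuits [5], [6]. We know of no earlier determination of the tradeoff for a fixed field and three proportional dimensions.

*c) The question and the new connection.* A covering-code scheme fixes $\mathbf D$ and uses only the freedom in $\mathbf E$. A counting converse credits a scheme with the freedom in both factors, as though different pairs had different products. Between these views lies a basic question:

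> If $\mathbf D$ and $\mathbf E$ are independent and sparse, what is the entropy of $\mathbf{DE}$?

We answer it by comparing the product with its derivative $\mathbf{XE}+\mathbf{DY}$ at a convenient point. This is an entropic counterpart of bounding the dimension of a variety by the rank of one Jacobian. The comparison uses the theorem of Gowers, Green, Manners and Tao [7], [8], which Abbe et al. [9] previously applied to channel coding.

*d) Highlights of contributions.* Throughout, $q$, $T$ and the densities are fixed.

- Theorem 1 gives $H(\mathbf{DE})$ to leading order, for all ratios of the three dimensions.
- Theorem 2 gives the one-shot cost region for almost all $\mathbf F$, when the dimensions are proportional and $N\ge(1+\epsilon)\min(K,L)$.
- Corollary 1 shows that, with unrestricted communication and $K/N\to R\in(0,1)$, a typical demand with $L\ge N$ has optimal cost $H_q^{-1}(K/N-K/L)+o(1)$.
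- Corollary 2 factors almost every square matrix into two sparse square matrices, at densities approaching the counting bound.
- Theorem 3 extends Theorem 2 to $T$ shots.

### A. Paper Organization

Sections II and III give the model and its matrix form. Section IV presents the entropy formula and the one-shot results, Section V treats several shots, and Section VI concludes. The proofs are in the appendices.

**Notations.** Let $\mathbb F=\mathrm{GF}(q)$, with $q=p^\kappa$ and $p$ prime. Logarithms and Shannon entropies $H(\cdot)$ are in base $q$. We write $\omega(\cdot)$ for the number of nonzero entries. The $Q$-ary entropy function is
$$H_Q(x)=x\log_Q(Q-1)-x\log_Qx-(1-x)\log_Q(1-x)$$
for $x\le1-1/Q$, and we set $H_Q(x)=1$ for larger $x$. Its inverse takes values in $[0,1-1/Q]$. A *fresh* random variable is independent of everything introduced before it. Auxiliary symbols are local to each appendix.

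## II. System Model

We use the scalar linear model of [1].

### A. Phases

User $k$ requests $\sum_{\ell}\mathbf F(k,\ell)W_\ell$, where $W_\ell\in\mathbb F$ is the output of subfunction $\ell$. Knowing $\mathbf F$, the master assigns subfunction $\ell$ to a set $\mathcal W_\ell$ of servers. In shot $t\le T$, server $i$ sends one linear combination of its outputs to a set $\mathcal T_{i,t}$ of users. Each user linearly combines what it receives.

### B. Computation and Communication Costs

Normalizing by all $N$ servers, the costs are
$$\gamma=\frac{\max_\ell|\mathcal W_\ell|}{N},\qquad \delta=\frac{\sum_{i,t}|\mathcal T_{i,t}|}{KN}.$$

## III. Problem Formulation

Collect the encoding coefficients in $\mathbf E\in\mathbb F^{NT\times L}$, with $T$ consecutive rows per server. Collect the decoding coefficients in $\mathbf D\in\mathbb F^{K\times NT}$. Each column of $\mathbf E$ then consists of $N$ blocks of length $T$.

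**Definition 1.** The demand $\mathbf F$ is *$(\gamma,\delta)$-feasible* if $\mathbf F=\mathbf{DE}$, where every column of $\mathbf E$ has at most $\gamma N$ nonzero blocks and $\omega(\mathbf D)\le\delta KN$.

### A. Simple Example

Take $q=2$, $T=1$, $K=N/2$ and $L=2N$. For large $N$, the bounds of [1] leave $\gamma$ between $0$ and about $0.110$. For almost all demands, Theorem 2 gives the boundary $H_2(\gamma)+\frac14H_2(\delta)=\frac12$.

| Communication cost $\delta$ | near $0$ | $0.110$ | $0.5$ |
|---|---|---|---|
| Optimal computation cost $\gamma$ | $0.110$ | $0.072$ | $0.042$ |

## IV. Costs for the Single-Shot Setting

### A. Establishing a Relationship to the Entropy of a Product

**Definition 2.** Let $0<\rho<1-q^{-\tau}$. A random vector is *$(\tau,\rho)$-sparse* if it consists of independent blocks of length $\tau$, each zero with probability $1-\rho$ and otherwise uniform on $\mathbb F^\tau\setminus\{0\}$. Its entropy per coordinate is $H_{q^\tau}(\rho)$.

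**Theorem 1.** *Fix $q$, $(\tau_1,\rho_1)$ and $(\tau_2,\rho_2)$, and put $h_i=H_{q^{\tau_i}}(\rho_i)$. Let $K,L,M\le n$, with $M$ divisible by $\tau_1\tau_2$. Let the rows of $\mathbf D\in\mathbb F^{K\times M}$ be $(\tau_1,\rho_1)$-sparse and the columns of $\mathbf E\in\mathbb F^{M\times L}$ be $(\tau_2,\rho_2)$-sparse, all independent. Then, with $r=\min(K,L,M)$,*
$$H(\mathbf{DE})=\min\big\{M(Kh_1+Lh_2),\ r(K+L-r)\big\}+o(n^2).$$

*Proof.* See Appendix D, which builds on Appendices A–C. ∎

The first term is $H(\mathbf D)+H(\mathbf E)$. The second counts the matrices of rank at most $r$. So the content of the theorem is the lower bound, whose proof we now outline.

Let $\mathbf X$ and $\mathbf Y$ be independent uniform matrices shaped like $\mathbf D$ and $\mathbf E$, and let $\mathbf X_0$ be any fixed matrix. Up to $o(n^2)$, we show that
$$
\begin{aligned}
H(\mathbf{DE})&\ge H\big((\mathbf X+\mathbf D)(\mathbf Y+\mathbf E)\mid\mathbf X,\mathbf Y\big)\\
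&\ge H(\mathbf{XE}+\mathbf{DY}\mid\mathbf X,\mathbf Y)\\
&\ge H(\mathbf X_0\mathbf E+\mathbf{DY}\mid\mathbf Y).
\end{aligned}\tag{1}
$$
The first step moves the centres of the two sparse distributions to random points, and uses [8]. The second removes the quadratic term, and the third specializes $\mathbf X$. Finally we choose $\mathbf X_0$ block diagonal, with Reed–Muller blocks, and estimate the last entropy by counting collisions.

All three steps use *pinning*: a small random perturbation makes selected variables nearly independent. This device is familiar from [10], [11].

### B. Jointly Optimal Computation and Communication Costs

**Theorem 2.** *Let $T=1$, and fix $q$, $\gamma,\delta\in(0,1]$ and $\epsilon>0$.*

*(a) Suppose that $\epsilon N\le K,L\le N/\epsilon$, that $N\ge(1+\epsilon)\min(K,L)$, and that*
$$N\big(LH_q(\gamma)+KH_q(\delta)\big)\ge(1+\epsilon)KL.$$
*For some constant $c>0$ and all large $N$, all but a fraction $q^{-cN^2}$ of the demands are $(\gamma,\delta)$-feasible.*

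*(b) For any $K,L,N$, if the left side is at most $(1-\epsilon)KL$, then at most a fraction $q^{-\epsilon KL}$ of the demands are $(\gamma,\delta)$-feasible.*

*Proof.* See Appendix E. ∎

Part (b) is the standard counting argument, as in [4]. The contribution is part (a).

**Corollary 1.** *Fix $q$, let $T=1$, and leave $\delta$ unrestricted. Suppose that $K/N\to R\in(0,1)$ and $K/L\to\lambda\in[0,R]$ as $N\to\infty$. The optimal computation cost of a uniformly random $\mathbf F$ converges in probability to $H_q^{-1}(R-\lambda)$.*

**Corollary 2.** *Fix $q,\gamma,\delta$ with $H_q(\gamma)+H_q(\delta)>1$. A fraction $1-o(1)$ of all $n\times n$ matrices can be written as $\mathbf{DE}$, with $\mathbf D,\mathbf E\in\mathbb F^{n\times n}$, $\omega(\mathbf D)\le\delta n^2$ and $\omega(\mathbf E)\le\gamma n^2$.*

Both corollaries are proved in Appendix F.

### C. Discussing the Results

Corollary 1 locates the typical demand within the interval of [1]. If $L/N\to\infty$, covering codes are optimal. If $L/N$ stays bounded, they are not, and the saving in $H_q(\gamma)$ is $K/L$ for $L\ge N$.

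Theorem 2 prices this saving. Communication cost $\delta$ lowers $H_q(\gamma)$ by exactly $(K/L)H_q(\delta)$, until $\gamma$ reaches zero.

## V. Multi-Shot Communications ($T>1$)

A server that has computed a subfunction may use it in every shot at no further cost. A column of $\mathbf E$ is therefore a sparse word over an alphabet of size $q^T$.

**Theorem 3.** *Fix $q$, $T$, $\gamma\in(0,1]$, $\delta\in(0,T]$ and $\epsilon>0$.*

*(a) Suppose that $\epsilon N\le K,L\le N/\epsilon$, that $NT\ge(1+\epsilon)\min(K,L)$, and that*
$$NT\big(LH_{q^T}(\gamma)+KH_q(\delta/T)\big)\ge(1+\epsilon)KL.$$
*For some constant $c>0$ and all large $N$, all but a fraction $q^{-cN^2}$ of the demands are $(\gamma,\delta)$-feasible. Moreover, no user need receive more than $\delta N$ symbols.*

*(b) For any $K,L,N$, if the left side is at most $(1-\epsilon)KL$, then at most a fraction $q^{-\epsilon KL}$ of the demands are $(\gamma,\delta)$-feasible.*

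*Proof.* See Appendix E. ∎

For example, let $q=2$, $T=2$, $K=N/2$ and $L=4N$, with $\delta$ unrestricted. The bound of [1] is about $0.083$, while the typical optimum is about $0.031$.

The theorem also separates the effect of shots from that of traffic. For fixed $\delta>0$, the quantity $TH_q(\delta/T)$ is unbounded in $T$. Hence, with $\delta$, $K/N$ and $L/N$ fixed, one finite value of $T$ makes every $\gamma>0$ achievable for almost all demands.

## VI. Conclusions

Over a fixed field, independent sparse factors of fixed density lose no entropy on multiplication, to leading order, beyond what rank forces. This makes counting sharp for almost all demands, for proportional dimensions, any fixed number of shots, and $NT\ge(1+\epsilon)\min(K,L)$.

Two questions remain open here. We do not know whether the exceptional demands can be removed, and the proof gives no efficient way to find the factors.

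## Appendix A: Moving the Centre of a Factor

For random variables $A,B$ in a finite abelian group $G$, put
$$d[A;B]=H(A'-B')-\tfrac12H(A)-\tfrac12H(B),$$
where $A',B'$ are independent copies of $A,B$. We use two known results.

- **Entropic Freiman–Ruzsa** [8, Theorem 1.3]. If $pG=0$, some subgroup $U$ satisfies $d[A;\mathrm{Unif}(U)]\le Cp^3d[A;B]$, where $C$ is absolute.
- **Entropic Balog–Szemerédi–Gowers** [7, Lemma A.2]. For jointly distributed $A,B$ and $S=A+B$,
$$\textstyle\sum_z\mathbb P(S=z)\,d[(A|S=z);(B|S=z)]\le3I(A;B)+2H(S)-H(A)-H(B).$$

**Lemma 1.** *Fix $q,\tau,\rho$, and let $K,L,M\le n$. Let $\mathbf E\in\mathbb F^{M\times L}$ have independent $(\tau,\rho)$-sparse columns, and let $\mathbf Y$ be uniform of the same shape. Let $\mathbf D\in\mathbb F^{K\times M}$ and a finite-valued $Z$ have any joint law. If $\mathbf E$, $\mathbf Y$ and $(\mathbf D,Z)$ are independent, then, uniformly in that law,*
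$$H(\mathbf{DE}\mid Z)\ge H(\mathbf D(\mathbf E+\mathbf Y)\mid\mathbf Y,Z)-o(n^2).$$

*Proof.* Let $v_s\in\mathbb F^M$ have independent blocks, each uniform on $\mathbb F^\tau$ with probability $1-e^{-s}$ and zero otherwise. The sum of independent copies of $v_s$ and $v_t$ has the law of $v_{s+t}$. The columns of $\mathbf E$ have the law of $v_\sigma$ for some $\sigma\in(0,\infty)$.

Fix an integer $m\ge2$, and set
$$J=m^3,\qquad R=\lceil n/m\rceil,\qquad b=\lceil n/m^2\rceil,\qquad s_j=2^{j-J}\sigma\quad(0\le j\le J).$$
Constants in $O(\cdot)$ do not depend on $m$. The $o(\cdot)$ terms are taken with $m$ fixed.

**Step 1: Reduction to one column.** A *probe* is a tuple $(y,j,\mathbf Dy,\mathbf Dv_{s_j})$, where $y\in\mathbb F^M$ and $j\in\{0,\dots,J\}$ are uniform, and all randomness except $\mathbf D$ is fresh. Let $\Pi$ consist of a uniform $r\in\{0,\dots,R-1\}$ and $r$ probes. Put $\Omega=(Z,\Pi)$.

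We shall prove, for every $Z$ and for fresh $v_\sigma$ and uniform $y$, that
$$H(\mathbf D(v_\sigma+y)\mid y,\Omega)\le H(\mathbf Dv_\sigma\mid\Omega)+O(n/m)+o(n).\tag{2}$$

This suffices. Replace the columns of $\mathbf{DE}$ by those of $\mathbf D(\mathbf E+\mathbf Y)$ one at a time. At each step apply (2), adding to $Z$ the other current columns and the other columns of $\mathbf Y$. The chain rule gives
$$H(\mathbf D(\mathbf E+\mathbf Y)\mid\mathbf Y,Z,\Pi)\le H(\mathbf{DE}\mid Z,\Pi)+O(n^2/m)+o(n^2).$$
Dropping $\Pi$ raises the left side by at most $2RK$ and does not lower the right side. Then let $n\to\infty$, followed by $m\to\infty$.

The probes give the following near-independence. Let $V$ be a function of $\mathbf D$ and fresh randomness, with $H(V)=O(n)$. By the chain rule over $r$, one further probe has mutual information at most $H(V)/R$ with $V$, given $\Omega$. Hence, for each $j$ and a further fresh $v_{s_j}$,
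$$I(V;\mathbf Dv_{s_j}\mid\Omega)\le(J+1)H(V)/R=o(n).\tag{3}$$

**Step 2: Finding a subgroup.** Let $\varphi(s)=H(\mathbf Dv_s\mid\Omega)\in[0,n]$. By telescoping, some $s=s_j$ with $j<J$ satisfies $\varphi(2s)-\varphi(s)\le n/J$. Write $\lesssim$ and $\gtrsim$ for inequalities up to $O(n/J)+o(n)$.

Let $A=\mathbf Dv_s$ and $B=\mathbf Dv_s'$, with fresh vectors, and put $\Omega'=(\Omega,A+B)$. By (3), $I(A;B\mid\Omega)=o(n)$. Apply the Balog–Szemerédi–Gowers inequality for each value of $\Omega$, and then the Freiman–Ruzsa theorem for each value of $\Omega'$. This gives an additive subgroup $U=U(\Omega')\subseteq\mathbb F^K$ whose uniform law has expected distance $\lesssim0$ from the conditional law of $A$.

Let a bar denote reduction modulo $U$, and put $u=\mathbb E\log|U|$. For any law,
$$2d[A;\mathrm{Unif}(U)]=2H(\bar A)+\log|U|-H(A)\ge H(\bar A).$$
Therefore
$$H(\bar A\mid\Omega')\lesssim0,\qquad u\lesssim H(A\mid\Omega')\lesssim u.\tag{4}$$

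Let $V=\mathbf Dv_t$, with $v_t$ fresh and $t>0$ arbitrary. By (3),
$$I(A;V\mid\Omega')\le I(A;B,V\mid\Omega)+I(B;V\mid\Omega)=o(n).$$
Split $V+A$ into its coset and its position within the coset. Using (4),
$$
\begin{aligned}
\varphi(t+s)&\ge H(V+A\mid\Omega')\\
&\ge H(\bar V+\bar A\mid\Omega')+H(A\mid\bar A,V,\Omega')\\
&\ge H(\bar V\mid\Omega')+H(A\mid V,\Omega')-2H(\bar A\mid\Omega')\\
&\gtrsim H(\bar V\mid\Omega')+u.
\end{aligned}\tag{5}
$$
We also have
$$u\gtrsim H(A\mid\Omega')=H(A,B\mid\Omega)-\varphi(2s)\gtrsim2\varphi(s)-\varphi(2s)\gtrsim\varphi(2s).$$

Let $\bar{\mathbf D}$ be the additive map $v\mapsto\mathbf Dv\bmod U$. Taking $t=s$ in (5) gives the first inequality below. Taking $t=\sigma-s$, and using the first inequality with subadditivity, gives the second:
$$H(\bar{\mathbf D}v_s\mid\Omega')\lesssim0,\qquad H(\bar{\mathbf D}v_\sigma\mid\Omega')+u\lesssim\varphi(\sigma).\tag{6}$$

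**Step 3: The map $\bar{\mathbf D}$ is almost known.** Let $\Gamma\subseteq\mathbb F^M$ be a subgroup. Let $\Gamma_i\subseteq\mathbb F^\tau$ be the group of $i$th blocks of those elements whose earlier blocks vanish. The index of $\Gamma$ is the product of the indices of the $\Gamma_i$.

If $\Gamma$ has index at least $q^{\tau\sqrt n}$, then at least $\sqrt n$ of the $\Gamma_i$ are proper. Given the earlier blocks, membership in $\Gamma$ confines block $i$ to at most one coset of $\Gamma_i$. Hence
$$\mathbb P(v_s\in\Gamma)\le\big(1-(1-e^{-s})q^{-\tau}\big)^{\sqrt n}=o(1/n).$$
Adjoining a vector outside a subgroup divides its index by $p$. So, with probability $1-o(1)$, $\kappa M$ fresh copies of $v_s$ generate a subgroup of index below $q^{\tau\sqrt n}$.

The map $\bar{\mathbf D}$ is determined by its values on these copies and on an expected $o(n)$ further generators. By (6),
$$H(\bar{\mathbf D}\mid\Omega')\le O(n^2/J)+o(n^2).\tag{7}$$

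Take fresh uniform $y_0,\dots,y_b$, and condition on them. By exchangeability and the chain rule,
$$H(\bar{\mathbf D}y_0\mid\bar{\mathbf D}y_1,\dots,\bar{\mathbf D}y_b,\Omega')\le H(\bar{\mathbf D}\mid\Omega')/(b+1).$$
Let $\xi(r)$ be the entropy of $\mathbf Dy_0$ given $y_0$, $Z$, $A+B$ and $r$ probes. It is nonincreasing and lies in $[0,K]$. The pairs $(y_i,\mathbf Dy_i)$, $1\le i\le b$, may be taken from the next $b$ probes, so
$$I(\mathbf Dy_0;\mathbf Dy_1,\dots,\mathbf Dy_b\mid\Omega')\le\mathbb E[\xi(r)-\xi(r+b)]\le bK/R.$$
Together with (7), these two bounds give
$$H(\bar{\mathbf D}y\mid y,\Omega')\le O(n/m)+o(n).\tag{8}$$

**Step 4: Conclusion.** By (3) with $s_{j+1}=2s$, replacing $\Omega$ by $\Omega'$ changes the left side of (2) by $o(n)$. Also,
$$H(\mathbf D(v_\sigma+y)\mid y,\Omega')\le u+H(\bar{\mathbf D}v_\sigma\mid\Omega')+H(\bar{\mathbf D}y\mid y,\Omega').$$
Now (6) and (8) give (2). ∎

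Apply Lemma 1 to $\mathbf{DE}$, and then to $(\mathbf E+\mathbf Y)^\intercal\mathbf D^\intercal$ with $Z=\mathbf Y$. This proves the first inequality in (1).

## Appendix B: Passing to the Derivative

**Lemma 2.** *Under the assumptions of Theorem 1, the second and third inequalities in (1) hold with error $O(n^{3/2})$, uniformly in $\mathbf X_0$.*

*Proof.* Put $R=\lceil\sqrt n\rceil$.

**Removing the quadratic term.** Cut the inner dimension into groups of $g=\tau_1\tau_2$ coordinates. The product is then a sum of independent terms $(x+d)(y+e)$, with $x,d\in\mathbb F^{K\times g}$ and $y,e\in\mathbb F^{g\times L}$.

Add $r$ independent terms $a'b'$, with unobserved uniform factors of these shapes. Here $r$ is observed and uniform on $\{1,\dots,R\}$. This changes any of the entropies by $O(nR)$. We now replace the terms $(x+d)(y+e)$ by $xe+dy$, one at a time.

Consider one replacement. Condition throughout on $r$ and on the parts of $\mathbf X,\mathbf Y$ belonging to the other terms. Let $W$ be the sum of everything else, and put
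$$a=x+d,\qquad b=y+e,\qquad G=W+ab,\qquad G_0=W+xe+dy.$$
The matrices $a,b$ are uniform and independent of $(d,e,W)$. For both $S=G$ and $S=G_0$, the independence of $d$ and $e$ gives
$$H(S\mid x,y)=H(W)+I(d;S\mid e,x,y)+I(e;S\mid d,x,y)-I(d;e\mid S,x,y).$$

Given $d,x,y$, the two sums are known translates of $W+(x+d)e$ and $W+xe$. Since $x+d$ and $x$ are both uniform, the third term is the same for $G$ and $G_0$. The second term is the same for the same reason. Thus
$$H(G_0\mid x,y)-H(G\mid x,y)\le I(d;e\mid G,x,y)\le I(a,d;b,e\mid G)=I(a;b\mid G).$$

Let $a'b'$ be one of the added terms. The substitution
$$(a,b,a',b')\mapsto(a,\ b+b',\ a'-a,\ b')$$
preserves both the uniform law and $G$. Hence
$$H(b\mid a,G)=H(b+b'\mid a,G)\ge H(b'\mid a,b,G).$$
Exchangeability gives $H(b\mid G)=H(b'\mid G)$, and so $I(a;b\mid G)\le I(a,b;a',b'\mid G)$.

Let $f(t)$ be the entropy of the other original or replaced terms plus $t$ uniform products. For a given $r$,
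$$I(a,b;a',b'\mid G)=[f(r)-f(r-1)]-[f(r+1)-f(r)].$$
The increments of $f$ lie in $[0,2gn]$, so the average over $r$ is at most $2gn/R$. Summing over at most $n$ replacements proves the second inequality in (1).

**Specializing $\mathbf X$.** Reveal $r$ pairs $(z,z\mathbf E)$, with fresh uniform row vectors $z$ and observed $r$ uniform on $\{0,\dots,R-1\}$. This lowers any of the entropies by at most $RL$. Replace the rows of $\mathbf X$ by those of $\mathbf X_0$, one at a time.

In one step, let $\Omega$ consist of $\mathbf Y$, the revealed data, the other output rows and the other rows of $\mathbf X$. Let $V$ be the current output row after replacement. Before replacement it has the form $V+z\mathbf E$, with $z$ fresh, uniform and observed. Then
$$H(V+z\mathbf E\mid z,\Omega)\ge H(V\mid\Omega)-I(V;z,z\mathbf E\mid\Omega)\ge H(V\mid\Omega)-L/R,$$
by the chain rule over $r$. The total loss is at most $RL+KL/R$. ∎

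## Appendix C: Quotients of a Sparse Vector

Let $e$ be $(\tau,\rho)$-sparse, and put $h=H_{q^\tau}(\rho)$. Every subspace $U$ satisfies
$$H(e\bmod U)\ge h\operatorname{codim}U.\tag{9}$$
To see this, define $U_i\subseteq\mathbb F^\tau$ from $U$ as in Step 3 of Appendix A. The coset of $e$ and the earlier blocks determine $e_i\bmod U_i$. The law of $e_i$ is $\mathrm{GL}_\tau$-invariant, so we may treat $U_i$ as a coordinate subspace. Exchangeability of the coordinates then gives $H(e_i\mid e_i\bmod U_i)\le h\dim U_i$. Summing over $i$ proves (9).

We need more than (9) for special subspaces. Let $\nu=p^t$. Here a *Reed–Muller (RM) code* is the space of functions $\mathbb F_p^t\to\mathbb F$ of degree at most $j$, for some $j\ge-1$.

Its rate is the probability that $t$ independent uniform elements of $\{0,\dots,p-1\}$ sum to at most $j$. By the central limit theorem, the available rates become dense in $[0,1]$ as $t\to\infty$. For the same reason, restriction to a hyperplane changes the rate by $o(1)$, uniformly in $j$.

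**Lemma 3.** *Fix $q,\tau,\rho$. Let $e\in\mathbb F^\nu\otimes\mathbb F^\tau$ be $(\tau,\rho)$-sparse, and let $\mathcal C_1\subsetneq\mathcal C_2$ be RM codes. Let $\Lambda$ be the affine function that agrees with $x\mapsto\min(\tau\nu h,\tau\nu-x)$ at $\tau\dim\mathcal C_1$ and $\tau\dim\mathcal C_2$. For every subspace $U$ between $\mathcal C_1\otimes\mathbb F^\tau$ and $\mathcal C_2\otimes\mathbb F^\tau$,*
$$H(e\bmod U)\ge\Lambda(\dim U)-o(\nu),$$
*uniformly as $t\to\infty$.*

*Proof.* **Step 1: Reduction to invariant subspaces.** The function $U\mapsto H(e\bmod U)-\Lambda(\dim U)$ is submodular under sum and intersection. Its minimizers on the given interval are therefore closed under sums.

The largest minimizer is unique, so it is invariant under the affine group of $\mathbb F_p^t$ and under $\mathrm{GL}_\tau(\mathbb F)$. The latter group generates the full matrix algebra. Hence this minimizer is $\mathcal C\otimes\mathbb F^\tau$, with $\mathcal C$ affine-invariant.

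**Step 2: $\mathcal C$ is an RM code.** This classification is classical (see [12]); we include a proof for coefficients in $\mathbb F$. Represent functions by polynomials with all exponents below $p$. Substitute $x_b\mapsto x_b+\lambda$ or $x_b\mapsto x_b+\lambda x_a$, with $a\ne b$, and interpolate over $\lambda\in\mathbb F_p$. This shows that $\mathcal C$ is closed under $\partial_b$ and $x_a\partial_b$.

Let $\mathcal L_j$ be the space of degree-$j$ parts of the elements of $\mathcal C$ of degree at most $j$. It is stable under the operators $x_a\partial_b$, acting with $x_a^p=0$. Each operator sends the monomials it does not kill to nonzero multiples of distinct monomials.

Suppose $\mathcal L_j\ne0$. Apply operators with $a<b$ to a nonzero element for as long as the result can be kept nonzero. The process ends, since each step moves an exponent to an earlier variable. Every remaining monomial is killed by all these operators, and only one monomial of degree $j$ has that property, namely $x_1^{p-1}\cdots x_{i-1}^{p-1}x_i^{c}$. Moving one unit of exponent at a time now produces every monomial of degree $j$.

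Finally, the derivatives show that $\mathcal L_j\ne0$ implies $\mathcal L_{j-1}\ne0$ for $j\ge1$. Thus $\mathcal C$ is an RM code.

**Step 3: The entropy at an RM code.** Identify $\mathbb F^\tau$ with $\mathrm{GF}(Q)$, where $Q=q^\tau$, and regard $\mathcal C\otimes\mathbb F^\tau$ as a code over this field. In this step entropies are in base $Q$. Let $c$ be a uniform codeword, and put $w=c+e$. The entropy of the coset of $e$ is $H(w)-\dim\mathcal C$. A concave function lies above its chords, so it suffices to prove
$$H(w)\ge\min(\nu,\ \dim\mathcal C+\nu h)-o(\nu).\tag{10}$$
This is a capacity theorem for RM codes, and we follow the symmetry and nesting method of Reeves and Pfister [13].

Let $P$ be a linear hyperplane of $\mathbb F_p^t$. Apply data processing to the total correlation among its $p$ translates:
$$pH(w_P)-H(w)\le pH(c_P)-H(c)=o(\nu).$$
Let $S$ be an observed random set that contains each nonzero point independently with probability $\theta$. Revealing the coordinates in random order gives $H(w)/\nu=\int_0^1H(w_0\mid w_S)\,d\theta$, and likewise within $P$. Therefore
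$$\int_0^1I(w_0;w_S\mid w_{S\cap P})\,d\theta=o(1).$$
Choose $\theta=1-o(1)$ at which the integrand is $o(1)$.

Let $\pi(a)$ be the probability that the posterior law of $c_0$, given $w_S$, assigns to the true symbol plus $a$. Define $\pi_P$ in the same way from $w_{S\cap P}$. The symbol channel is invertible because $\rho<1-1/Q$. Pinsker's inequality thus gives $\mathbb E\|\pi-\pi_P\|^2=o(1)$, and by symmetry this quantity is the same for every $P$.

By linearity, $\pi$ is a function of the independent pairs $(e_x,\mathbb 1[x\in S])$ for $x\ne0$. Similarly, $\pi_P$ is a function of those with $x\in P$. In the orthogonal Efron–Stein decomposition $\pi=\sum_A\pi^A$, it follows that
$$\mathbb E\|\pi-\pi_P\|^2\ge\sum_{A\not\subseteq P}\mathbb E\|\pi^A\|^2.$$
A nonempty $A$ lies in at most half of the hyperplanes. Averaging over $P$ gives $\operatorname{Var}\pi=o(1)$.

Put $m=\mathbb E\pi(0)=\mathbb E\|\pi\|^2$. Scalar symmetry gives $\mathbb E\pi(a)=(1-m)/(Q-1)$ for $a\ne0$, so
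$$\operatorname{Var}\pi=\frac{(1-m)(Qm-1)}{Q-1}.$$
There are two cases.

- If $m=1/Q+o(1)$, then $H(w_0\mid w_S)=1-o(1)$ at our $\theta$ and at every smaller value. Hence $H(w)=\nu-o(\nu)$.
- If $m=1-o(1)$, Fano's inequality and transitivity give $H(c\mid w)=o(\nu)$. Hence $H(w)=\dim\mathcal C+\nu h-o(\nu)$.

Both cases give (10). ∎

## Appendix D: Proof of Theorem 1

Fix $\mathbf X_1\in\mathbb F^{k\times\mu}$, with $\mu$ divisible by $\tau_2$. Let $\mathbf D_1$ consist of $k$ rows of $\mathbf D$, and let $\mathbf E_1$ consist of the first $\mu$ rows of $\mathbf E$. Let $s$ be a column of $\mathbf S=\mathbf X_1\mathbf E_1$, and let $d\in\mathbb F^{k\times\tau_1}$ be the first $\tau_1$ columns of $\mathbf D_1$. For a subspace $U\subseteq\mathbb F^k$, reduce columnwise and put
$$\Psi(U)=\frac M{\tau_1}H(d\bmod U)+LH(s\bmod U)+L\dim U.$$

**Lemma 4.** *For fixed $\mathbf X_1$,*
$$H(\mathbf S+\mathbf D_1\mathbf Y\mid\mathbf Y)\ge\min_U\Psi(U)-o(n).$$

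*Proof.* We use a union bound over subspaces, as in [14]. Call $(\mathbf D_1,\mathbf S)$ typical if, for every $U$, its reduction modulo $U$ has probability at most $q^{-\Psi(U)+L\dim U+n^{2/3}}$. There are boundedly many $U$. Chebyshev's inequality therefore shows that the pair is typical with probability $1-o(1)$.

Take an independent copy $(\mathbf D_1',\mathbf S')$, and let $U$ be the column space of $\mathbf D_1-\mathbf D_1'$. The matrix $(\mathbf D_1-\mathbf D_1')\mathbf Y$ is uniform among matrices with columns in $U$. So the two outputs can coincide only if the pairs agree modulo $U$, and then they coincide with probability $q^{-L\dim U}$.

Two typical pairs thus collide with probability at most $\sum_Uq^{-\Psi(U)+o(n)}$. Shannon entropy is at least collision entropy. Jensen's inequality over $\mathbf Y$ gives the bound conditionally on typicality, and removing this conditioning costs $o(n)$. ∎

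We now prove Theorem 1. The upper bound holds because $\mathbf{DE}$ is a function of $(\mathbf D,\mathbf E)$, and because there are $q^{r(K+L-r)+o(n^2)}$ matrices of rank at most $r$.

For the lower bound, transpose if necessary so that $K\le L$. Pass to a subsequence on which $K/n$, $L/n$ and $M/n$ converge and one of the two cases below always holds. If any limit is zero, the claim is trivial, so assume that all are positive.

We choose $\mathbf X_1$ from RM codes of length $\nu=p^t$, with $\mu/k\to\lim M/K$ as $t\to\infty$. The $o(k)$ terms below refer to this limit.

**Case $M\ge K$.** Choose a proper RM code $\mathcal C$ whose rate tends to $1-\lim K/M$. Let $\mu=\tau_2\nu$, and let $\mathbf X_1$ be surjective with kernel $\mathcal C\otimes\mathbb F^{\tau_2}$.

Suppose $\dim U=\alpha k$. Apply (9) to $d$. Apply Lemma 3 to $\mathbf X_1^{-1}U$, with the codes $\mathcal C$ and $\mathbb F^\nu$. This gives
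$$
\begin{aligned}
\Psi(U)&\ge(1-\alpha)\big[Mkh_1+L\min(\mu h_2,k)\big]+\alpha Lk-o(k)n\\
&\ge\min\{Mkh_1+L\mu h_2,\ Lk\}-o(k)n.
\end{aligned}\tag{11}
$$

**Case $M<K$.** Choose a nonzero RM code $\mathcal C$ whose rate tends to $\lim M/K$. Let $k=\nu$ and $\mu=\tau_2\lceil\dim\mathcal C/\tau_2\rceil$, and let $\mathbf X_1$ have image $\mathcal C$.

Replace $U$ by $U\cap\mathcal C$. This leaves $H(s\bmod U)$ unchanged. Each lost dimension raises the first term of $\Psi$ by at most $M$ and lowers the last by $L\ge M$. So we may assume $U\subseteq\mathcal C$, with $\dim U=\alpha\dim\mathcal C$.

Apply (9) to $\mathbf X_1^{-1}U$. Apply Lemma 3 to $d$, with the codes $0$ and $\mathcal C$. This gives
$$
\begin{aligned}
\Psi(U)&\ge(1-\alpha)[Mkh_1+L\mu h_2]+\alpha\big[M\min(kh_1,k-\mu)+L\mu\big]-o(k)n\\
&\ge\min\{Mkh_1+L\mu h_2,\ M(k-\mu)+L\mu\}-o(k)n.
\end{aligned}\tag{12}
$$

**Assembling the blocks.** Let $\mathbf X_0$ have $\min(\lfloor K/k\rfloor,\lfloor M/\mu\rfloor)$ diagonal copies of $\mathbf X_1$ and zeros elsewhere. Given $\mathbf Y$, the corresponding row groups of $\mathbf X_0\mathbf E+\mathbf{DY}$ are independent, so their entropies add.

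Combine (1), Lemma 4 and (11) or (12). Let $n\to\infty$, and then $t\to\infty$. The resulting lower bound is $\min\{M(Kh_1+Lh_2),KL\}$ in the first case and $\min\{M(Kh_1+Lh_2),M(K+L-M)\}$ in the second, up to $o(n^2)$. ∎

## Appendix E: Proofs of Theorems 2 and 3

Theorem 1 supplies a set of products of density $q^{-o(n^2)}$. The next lemma extends this to almost every matrix.

**Lemma 5.** *Fix $\eta>0$, let $n$ be large, and let $K,L\le n$. Any two sets $\mathcal A,\mathcal B\subseteq\mathbb F^{K\times L}$ of density at least $q^{-\eta^2n^2/20}$ contain matrices $\mathbf A\in\mathcal A$ and $\mathbf B\in\mathcal B$ with $\operatorname{rank}(\mathbf A-\mathbf B)\le\eta n$.*

*Proof.* Put $j=\lfloor\eta n/2\rfloor$. We may assume $K>j$. View $\mathcal A$ as a tree of column prefixes. Call a prefix *wide* if it has at least $q^{K-j/2}$ one-column extensions, and *narrow* otherwise.

Process the levels from last to first. At each level keep only the wide prefixes or only the narrow ones, whichever class carries more of the remaining matrices. This does not alter the branching below surviving prefixes, and at least $2^{-L}|\mathcal A|$ matrices remain.

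If $z$ levels are narrow, at most $q^{KL-zj/2}$ matrices remain. Hence $z\le\eta n/4$ for large $n$. Prune $\mathcal B$ in the same way, and let $\mathcal I$ be the set of levels that are wide in both trees.

Generate $\mathbf A$ by choosing a uniform child at each level. Let $\mathbf P$ be an independent uniform full-rank $(K-j)\times K$ matrix. For $x\ne0$ we have $\mathbb P(\mathbf Px=0)\le q^{j-K}$. By the leftover hash lemma [15], if $x$ is uniform on a set of size at least $q^{K-j/2}$, then $(\mathbf P,\mathbf Px)$ is within total variation $q^{-j/4}$ of $(\mathbf P,\text{uniform})$.

Apply this to the columns in $\mathcal I$ from last to first, each time conditioning on the preceding columns. Then $(\mathbf P,\mathbf{PA}(:,\mathcal I))$ is within $Lq^{-j/4}=o(1)$ of $(\mathbf P,\text{uniform})$. The same holds for $\mathbf B$, so the two supports intersect.

Thus, for some $\mathbf P,\mathbf A,\mathbf B$, the columns of $\mathbf A-\mathbf B$ indexed by $\mathcal I$ lie in $\ker\mathbf P$. The rank is at most $j+\eta n/2\le\eta n$. ∎

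Theorem 2 is the case $T=1$ of Theorem 3, so we prove the latter.

**Converse.** By the volume bound for Hamming balls, there are at most $q^{NTLH_{q^T}(\gamma)}$ choices of $\mathbf E$ and at most $q^{NTKH_q(\delta/T)}$ choices of $\mathbf D$. Dividing their product by $q^{KL}$ proves (b).

**Achievability.** By continuity, we can choose constants $\rho_1<1-1/q$, $\rho_2<1-q^{-T}$ and $\eta$, all positive, such that $N'=\lceil(1-\eta)N\rceil$ satisfies
$$\rho_1+2\eta\le\delta/T,\qquad\rho_2+2\eta\le\gamma,\qquad N'T\ge\min(K,L),$$
$$N'T\big(KH_q(\rho_1)+LH_{q^T}(\rho_2)\big)\ge KL.$$
Theorem 1, with $\tau_1=1$, $\tau_2=T$ and $M=N'T$, gives $H(\mathbf{DE})=KL-o(N^2)$.

With probability $1-o(1)$, every row of $\mathbf D$ has weight at most $(\rho_1+\eta)NT$, and every column of $\mathbf E$ has at most $(\rho_2+\eta)N$ nonzero blocks. Let $\mathcal A$ be the set of products of such pairs. Since $H(\mathbf{DE})\le1+\log|\mathcal A|+o(KL)$, the density of $\mathcal A$ is $q^{-o(N^2)}$.

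Let $\mathcal B$ be the set of matrices whose difference from every member of $\mathcal A$ has rank above $\eta N/2$. By Lemma 5, its density is at most $q^{-cN^2}$ for some $c>0$.

Every $\mathbf F\notin\mathcal B$ is a product from $\mathcal A$ plus a matrix of rank at most $\eta N/2$. The remaining $N-N'\le\eta N$ servers deliver this correction through any rank factorization. They add at most $\eta N$ servers per subfunction and $\eta NT$ symbols per user. This proves (a). ∎

## Appendix F: Proofs of the Corollaries

**Corollary 1.** The lower bound is Theorem 2(b) with $\delta=1$. For $\lambda>0$, the upper bound is Theorem 2(a). For $\lambda=0$, it is the covering-code result of [1, Theorem 2], which achieves $H_q^{-1}(K/N)+o(1)$ for every demand. ∎

**Corollary 2.** Choose $\gamma'<\gamma$ and $\delta'<\delta$ with $H_q(\gamma')+H_q(\delta')>1$, and then choose a small $\eta>0$. Put $m=\lfloor(1-\eta)n\rfloor$. Let $\mathbf F_1$ consist of the first $m$ columns of a uniform $\mathbf F$, and let $\mathbf P=[\mathbf I_m,\mathbf 0]$. With probability $1-o(1)$, the following hold.

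- The matrix $\mathbf F_1$ is injective.
- The rank of $\mathbf{PF}_1$ is at least $m-\eta n/4$.
- By Theorem 2, $\mathbf{PF}_1$ is $(\gamma',\delta')$-feasible with $\lfloor(1-\eta/2)n\rfloor$ servers.

Both factors have rank at least $m-\eta n/4$. Complete the rank of each by appending unit vectors paired with zero vectors in the other factor, and pad with zeros to inner dimension $n$. We obtain $\mathbf D_1\mathbf E_1=\mathbf{PF}_1$, with $\mathbf D_1$ surjective and $\mathbf E_1$ injective.

Define $\mathbf D$ on $\operatorname{im}\mathbf E_1$ by $\mathbf{DE}_1=\mathbf F_1$. It maps $\operatorname{im}\mathbf E_1\cap\ker\mathbf D_1$ injectively into $\ker\mathbf P$. Both kernels have dimension $n-m$, so this restriction extends to an isomorphism $\ker\mathbf D_1\to\ker\mathbf P$. Extend further to $\mathbb F^n$, keeping $\mathbf{PD}=\mathbf D_1$.

If $\mathbf Dx=0$, then $x\in\ker\mathbf D_1$, and so $x=0$. Hence $\mathbf D$ is invertible, and we put $\mathbf E=\mathbf D^{-1}\mathbf F$. The first $m$ rows of $\mathbf D$ are $\mathbf D_1$, and the first $m$ columns of $\mathbf E$ are $\mathbf E_1$. The two densities are therefore at most $\delta'+\eta+o(1)$ and $\gamma'+\eta+o(1)$, which suffices for small $\eta$. ∎
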